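# Short Proofs of Two Coding Theorems for Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuzuoka and Watanabe determined the optimal rate for computing a function with side information at the decoder in two finite-alphabet settings: informative functions of smooth sources, and the type of a symbol-wise function of an i.i.d. source with arbitrary support. We give short, self-contained proofs of both theorems under their original hypotheses. The converse of the first is obtained by binning a single list, with no information-spectrum argument. The second rests on the fact that a hyperedge is solvable exactly when, on that hyperedge, the indicator vector of the function value is the sum of an encoder term and a decoder term. This fact serves both the converse and the direct part. The same proof gives the optimal rate, for i.i.d. sources, of computing a sum of symbol-wise values in any abelian group.

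## I. Introduction

An encoder sees $X^n$ and sends one message to a decoder, which sees $Y^n$ and must output $f_n(X^n,Y^n)$ with vanishing error probability. Slepian–Wolf coding [11] solves this problem by conveying all of $X^n$. The question is how far the structure of $f_n$ allows the rate to be lowered.

For symbol-wise functions of i.i.d. sources, Han and Kobayashi [4] studied when no saving is possible, and Orlitsky and Roche [9] expressed the optimal rate as a conditional graph entropy. Ahlswede and Csiszár [1] showed that sensitive functions of positive i.i.d. sources permit no saving, even if the output is a single bit. El Gamal [3] simplified their proof, and Kuzuoka and Watanabe [6] extended the result to smooth sources.

In [7], Kuzuoka and Watanabe proved two theorems that go beyond these classes of functions. For an informative function of a smooth source, the optimal rate is the Slepian–Wolf rate of a quotient of the source [7, Theorem 1]. For the type of a symbol-wise function of an i.i.d. source, it is a conditional hypergraph entropy [7, Theorem 2]. Watanabe [12] later built a multiterminal theory on the method of the first theorem. The proofs in [7] are the simplest earlier ones that we know.

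### A. Contributions

We prove both theorems in full, with fewer intermediate results.

*Smooth sources (Theorem 1).* The converse in [7] first estimates the quotient sequence with few symbol errors. It then applies three coding results: a lemma that corrects those errors, an information-spectrum converse, and the information-spectrum Slepian–Wolf theorem. We replace all three by one use of random binning [2]. The sequences close to the estimate for *some* message form a short list that depends only on $Y^n$, and this list already yields a Slepian–Wolf code.

*Restricted supports (Theorem 2).* The proof in [7] uses three structural lemmas, the longest of which transforms one joint type into another by repeatedly moving mass around loops. Its decoder searches over conditional joint types. We use instead a single identity,
$$F(x,y)=\alpha(x)+\beta(y),$$
where $F(x,y)$ is the indicator vector of the function value. In the direct part, the encoder adds up the $\alpha$ terms and the decoder adds up the $\beta$ terms. In the converse, the given decoder supplies $\beta$. Only addition and subtraction are involved, so the proof works in any abelian group. In particular, it covers modulo sums for i.i.d. sources without full support, which [7] does not treat.

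Several ingredients are borrowed:

- From [7] we keep the central idea of running the decoder with one symbol of $Y^n$ altered, although we justify it by conditioning instead of a change of measure and a union bound. We also keep the direct scheme for Theorem 1, and the choice of auxiliary variable and the entropy estimate in the converse of Theorem 2.
- Lemma 2 is the classical equivalence between balanced cycles and potentials on a graph (see, e.g., [15]). The point here is its application to solvable hyperedges. Functions that split modulo 2 also appear as the exceptional class in Sherstov's XOR lemma for information complexity [10].
- Where [7] quotes the typicality analysis of Wyner–Ziv coding [14], we use the one-shot construction of Li and Anantharam [8, Theorem 3], whose finite-alphabet form is also used in [13]. We prove the bound we need as Lemma 3, so no coding theorem is assumed.

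### B. Organization of Paper

Section II fixes the problem. Section III explains the idea on an example and proves the lemma shared by the two converses. Sections IV and V, which are independent of each other, prove the two theorems, and Section VI concludes. The appendices contain the proofs of the two lemmas needed only in Section V.

### C. Notation

The alphabets $\mathcal X,\mathcal Y,\mathcal V$ are finite, and $[1:n]=\{1,\dots,n\}$. Bold letters denote sequences of length $n$, and $P_{\boldsymbol x}$ is the type (empirical distribution) of $\boldsymbol x$. The sequence $b\boldsymbol y^{(-i)}$ is $\boldsymbol y$ with $b$ written in position $i$, and $Y_{-i}=(Y_j:j\ne i)$. We write $d_H$ for Hamming distance, $h$ for binary entropy, and $I(\cdot\wedge\cdot)$ for mutual information. Information is measured in bits.

## II. Problem Formulation

A source $(\boldsymbol X,\boldsymbol Y)$ is any sequence of random pairs $(X^n,Y^n)$ on $\mathcal X^n\times\mathcal Y^n$. Let $\boldsymbol f=\{f_n\}$, where $f_n:\mathcal X^n\times\mathcal Y^n\to\mathcal Z_n$. A code consists of maps $\varphi_n:\mathcal X^n\to\mathcal M_n$ and $\psi_n:\mathcal M_n\times\mathcal Y^n\to\mathcal Z_n$. Its message is $M=\varphi_n(X^n)$, and it errs when $\psi_n(M,Y^n)\ne f_n(X^n,Y^n)$.

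**Definition 1.** A rate $R$ is *achievable* if some sequence of codes has error probability tending to $0$ and $\limsup_n\frac1n\log|\mathcal M_n|\le R$. The infimum of such rates is $R(\boldsymbol X|\boldsymbol Y|\boldsymbol f)$. When $f_n(\boldsymbol x,\boldsymbol y)=\boldsymbol x$, it is the *Slepian–Wolf rate* $R_{\mathsf{SW}}(\boldsymbol X|\boldsymbol Y)$.

**Definition 2 (Smooth Source [6]).** A source is *smooth* if, for some $q\in(0,1)$ independent of $n$,
$$P_{X^nY^n}(\boldsymbol x,\hat{\boldsymbol y})\ge q\,P_{X^nY^n}(\boldsymbol x,\boldsymbol y)\quad\text{whenever }d_H(\boldsymbol y,\hat{\boldsymbol y})=1.\tag{1}$$

## III. Motivating Idea

Take the card game discussed in [9] and [7]. In each round Alice holds $x$ and Bob holds $y$, two distinct cards from $\{0,1,2\}$. Bob wants his total number of wins, which is the sum over rounds of $F(x,y)=\mathbf 1[x<y]$. For $x\neq y$,
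$$
F(x,y)=\begin{cases}
\mathbf 1[y\ne0]&\text{if }x\in\{0,1\},\\
\mathbf 1[y=2]&\text{if }x\in\{1,2\},\\
\mathbf 1[x=0]&\text{if }x\in\{0,2\}.
\end{cases}
$$
Suppose that Alice names, for each round, one of these three sets containing her card. Bob can score the rounds of the first two kinds. Alice can score those of the third kind and send the subtotal in $O(\log n)$ bits. In general, it suffices to name sets on which $F$ has the form $\alpha(x)+\beta(y)$.

Conversely, any good code reveals such sets. If Bob reruns his decoder with each possible card $b$ in round $i$, he should obtain $F(x_i,b)$ plus a quantity independent of $b$. These answers are a function $\beta$ for a set containing $x_i$.

The next lemma shows that the answers are reliable. For any source and code, put
$$D_i(b):=\psi_n\big(M,\,bY^{(-i)}\big),\qquad b\in\mathcal Y.\tag{2}$$
The random function $D_i$ depends only on $(M,Y_{-i})$. Call $b$ *admissible* if $\Pr(Y_i=b\mid X^n,Y_{-i})>0$.

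**Lemma 1.** *Fix $i$. Suppose that, almost surely, $\Pr(Y_i=b\mid X^n,Y_{-i})\ge c>0$ for every admissible $b$. If the code has error probability at most $\varepsilon$, then with probability at least $1-\varepsilon/c$,*
$$D_i(b)=f_n\big(X^n,bY^{(-i)}\big)\quad\text{for every admissible }b.\tag{3}$$

*Proof.* Whether (3) holds is determined by $(X^n,Y_{-i})$. Given a value of this pair for which it fails, the code errs with conditional probability at least $c$. Hence $c\Pr(\text{(3) fails})\le\varepsilon$. ∎

## IV. Results for Smooth Sources

### A. Informative Functions

Fix a partition $\overline{\mathcal X}$ of $\mathcal X$. Write $[x]$ for the class of $x$, and put $[\boldsymbol x]=([x_1],\dots,[x_n])$ and $[\boldsymbol X]=\{[X^n]\}_{n\ge1}$.

**Definition 3 (Informative Function [7]).** The function $f_n$ is *$\overline{\mathcal X}$-informative* if both of the following hold.

1. For each $i$, some map $\xi_n^{(i)}:\mathcal Z_n^{\mathcal Y}\to\overline{\mathcal X}$ sends $\big(f_n(\boldsymbol x,b\boldsymbol y^{(-i)})\big)_{b\in\mathcal Y}$ to $[x_i]$ for all $\boldsymbol x,\boldsymbol y$.
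2. If $\boldsymbol x'$ is a rearrangement of $\boldsymbol x$ with $[\boldsymbol x']=[\boldsymbol x]$, then $f_n(\boldsymbol x',\boldsymbol y)=f_n(\boldsymbol x,\boldsymbol y)$ for all $\boldsymbol y$.

### B. Coding Theorem

**Theorem 1 ([7, Theorem 1]).** *If $(\boldsymbol X,\boldsymbol Y)$ is smooth and every $f_n$ is $\overline{\mathcal X}$-informative, then*
$$R(\boldsymbol X|\boldsymbol Y|\boldsymbol f)=R_{\mathsf{SW}}([\boldsymbol X]\,|\,\boldsymbol Y).$$

### C. Proof of Theorem 1

*Converse part.* Take codes achieving a rate $R$, with error probabilities at most $\varepsilon_n$, where $0<\varepsilon_n\to0$. By (1), given $(X^n,Y_{-i})$, every value of $Y_i$ is at least $q$ times as likely as the most likely one. So every $b$ is admissible, and Lemma 1 applies with $c=q/|\mathcal Y|$.

Put $\delta_n=\sqrt{\varepsilon_n/c}$, and define $\hat{\boldsymbol u}(m,\boldsymbol y)\in\overline{\mathcal X}^n$ by
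$$\hat u_i(m,\boldsymbol y):=\xi_n^{(i)}\Big(\big(\psi_n(m,b\boldsymbol y^{(-i)})\big)_{b\in\mathcal Y}\Big).$$
By Lemma 1 and Condition 1, each coordinate of $\hat{\boldsymbol u}(M,Y^n)$ differs from that of $[X^n]$ with probability at most $\delta_n^2$. Markov's inequality then gives $\Pr([X^n]\notin\mathcal L(Y^n))\le\delta_n$ for the list
$$\mathcal L(\boldsymbol y):=\big\{\boldsymbol u\in\overline{\mathcal X}^n:\ d_H(\boldsymbol u,\hat{\boldsymbol u}(m,\boldsymbol y))\le n\delta_n\text{ for some }m\in\mathcal M_n\big\}.$$
This list is a union of $|\mathcal M_n|$ Hamming balls. Once $\delta_n\le1/2$, its size is at most
$$K_n:=|\mathcal M_n|\,2^{nh(\delta_n)}|\mathcal X|^{n\delta_n}=|\mathcal M_n|\,2^{o(n)}.$$

Assign the elements of $\overline{\mathcal X}^n$ independently and uniformly to $\lceil nK_n\rceil$ bins. A new encoder, which sees only $[X^n]$, sends its bin. A new decoder outputs a member of $\mathcal L(Y^n)$ in that bin, if there is one. An error requires that $[X^n]$ be missing from the list or share its bin with another member. The error probability, averaged over assignments, is therefore at most $\delta_n+1/n$, and some fixed assignment does as well. Thus $R_{\mathsf{SW}}([\boldsymbol X]|\boldsymbol Y)\le R$. ∎

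*Direct part.* Sequences of equal type are rearrangements of each other. By Condition 2, $f_n(\boldsymbol x,\boldsymbol y)$ is therefore determined by $([\boldsymbol x],P_{\boldsymbol x},\boldsymbol y)$. Use a Slepian–Wolf code for $[X^n]$ and append $P_{X^n}$, which takes at most $(n+1)^{|\mathcal X|}$ values and so adds nothing to the rate. ∎

## V. Results for Restricted Supports

Now let the source be i.i.d. with distribution $P_{XY}$ and arbitrary support $\mathcal S\subseteq\mathcal X\times\mathcal Y$. Let $\mathbb A$ be an abelian group, and let $F:\mathcal X\times\mathcal Y\to\mathbb A$. We consider
$$f_n(\boldsymbol x,\boldsymbol y)=\sum_{i=1}^nF(x_i,y_i).\tag{4}$$
Decoders may output any element of $\mathbb A$. This does not affect the optimal rate, since an output outside the range of $f_n$ is always wrong.

The problem in [7] is to compute the type of $(f(x_1,y_1),\dots,f(x_n,y_n))$ for a given $f:\mathcal X\times\mathcal Y\to\mathcal V$. It is the case
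$$\mathbb A=\mathbb Z^{\mathcal V},\qquad F(x,y)=\big(\mathbf 1[f(x,y)=v]\big)_{v\in\mathcal V},\tag{5}$$
in which (4) is $n$ times that type.

### A. Hypergraph Entropy

Let $\mathcal G=(\mathcal X,\mathcal E)$, where $\mathcal E$ is a family of subsets covering $\mathcal X$. As in [7] (see also [5], [9]), define
$$H_{\mathcal G}(X|Y):=\min I(W\wedge X|Y).\tag{6}$$
The minimum is over $\mathcal E$-valued $W$ such that $W-X-Y$ is a Markov chain and $\Pr(X\in W)=1$. It is attained, because the corresponding channels $P_{W|X}$ form a nonempty compact set.

### B. Solvable Hyperedges

For $w\subseteq\mathcal X$, form the bipartite graph with vertex classes $w$ and $\mathcal Y$ and edge set $\mathcal S_w:=\mathcal S\cap(w\times\mathcal Y)$. Its cycles are the *simple loops* of [7].

**Definition 4 (Solvable Hyperedge).** The set $w$ is *solvable* if every cycle $b_0,a_0,b_1,a_1,\dots,a_{k-1},b_k=b_0$ of this graph, with $a_j\in w$ and $b_j\in\mathcal Y$, satisfies
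$$\sum_{j=0}^{k-1}\big(F(a_j,b_j)-F(a_j,b_{j+1})\big)=0.\tag{7}$$
From now on, $\mathcal E$ is the family of maximal solvable sets. It covers $\mathcal X$, since singletons are solvable.

In the case (5), coordinate $v$ of (7) says that $f$ takes the value $v$ equally often on the edges $(a_j,b_j)$ and on the edges $(a_j,b_{j+1})$. This is the balance condition of [7, Definition 7], so $\mathcal E$ is exactly the family used there.

The following characterization, proved in Appendix B, is all we need to know about solvability.

**Lemma 2.** *A set $w$ is solvable if and only if there are maps $\alpha:w\to\mathbb A$ and $\beta:\mathcal Y\to\mathbb A$ with*
$$F(x,y)=\alpha(x)+\beta(y)\quad\text{for all }(x,y)\in\mathcal S_w.\tag{8}$$

### C. Coding Theorem

**Theorem 2.** *For every i.i.d. source on $\mathcal X\times\mathcal Y$, every abelian group $\mathbb A$, and every $F:\mathcal X\times\mathcal Y\to\mathbb A$, the functions (4) satisfy*
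$$R(\boldsymbol X|\boldsymbol Y|\boldsymbol f)=H_{\mathcal G}(X|Y),$$
*where $\mathcal G=(\mathcal X,\mathcal E)$ is the hypergraph of maximal solvable sets.*

The choice (5) gives [7, Theorem 2].

**Example 1.** In the card game of Section III, let the six deals be equally likely. The graph $\mathcal S_{\mathcal X}$ is a single cycle, on which the sum (7) is $\pm1$. So $\mathcal E$ consists of the three two-element sets, both for $\mathbb A=\mathbb Z$ and for $\mathbb A=\mathbb Z/2\mathbb Z$. By convexity and symmetry, it is optimal in (6) to choose uniformly between the two sets containing $X$. This gives $H(W|Y)-H(W|X)=\frac32-1=\frac12$. Thus the parity of Bob's score already requires the rate $\frac12$ found in [7] for the score itself.

### D. Proof of Theorem 2

*Converse part.* For any $\beta:\mathcal Y\to\mathbb A$, the set
$$e(\beta):=\big\{x:\ F(x,b)-\beta(b)\text{ is the same for all }b\text{ with }(x,b)\in\mathcal S\big\}$$
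is solvable by Lemma 2: take $\alpha(x)$ to be the common value. (In the case (5), these sets are the compatible hyperedges of [7].) For each $\beta$, fix a set $w(\beta)\in\mathcal E$ containing $e(\beta)$.

Take codes achieving a rate $R$, with error probabilities $\varepsilon_n\to0$, and put $W_i:=w(D_i)$ with $D_i$ as in (2). Given $(X^n,Y_{-i})$, the variable $W_i$ is fixed and $Y_i$ has distribution $P_{Y|X}(\cdot|X_i)$. Hence $W_i-X_i-Y_i$ is a Markov chain. Also, $b$ is admissible exactly when $(X_i,b)\in\mathcal S$, and Lemma 1 applies with $c=\min_{(x,y)\in\mathcal S}P_{Y|X}(y|x)$.

When (3) holds,
$$F(X_i,b)-D_i(b)=-\sum_{j\ne i}F(X_j,Y_j)\quad\text{for all }b\text{ with }(X_i,b)\in\mathcal S.$$
The right side does not involve $b$, so $X_i\in e(D_i)$. Therefore
$$\Pr(X_i\in W_i)\ge1-\varepsilon_n/c.\tag{9}$$
Since $W_i$ is a function of $(M,Y^n)$,
$$
\begin{aligned}
\log|\mathcal M_n|&\ge H(X^n|Y^n)-H(X^n|M,Y^n)\\
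&\ge\sum_{i=1}^n\big(H(X_i|Y_i)-H(X_i|W_i,Y_i)\big)=\sum_{i=1}^nI(W_i\wedge X_i|Y_i).
\end{aligned}
$$
For each $n$, choose $i$ with $I(W_i\wedge X_i|Y_i)\le\frac1n\log|\mathcal M_n|$. The channels $P_{W_i|X_i}$ all map $\mathcal X$ to the same finite set $\mathcal E$, so a subsequence converges to some $P_{W|X}$. By (9) and continuity, the limit satisfies $\Pr(X\in W)=1$ and $I(W\wedge X|Y)\le R$. Thus $H_{\mathcal G}(X|Y)\le R$. ∎

*Direct part.* Let $W$ attain (6), let $R>I(W\wedge X|Y)$, and let $(W^n,X^n,Y^n)$ consist of independent copies of $(W,X,Y)$. By the law of large numbers,
$$\frac1n\log\frac{P_{W^n|X^n}(W^n|X^n)}{P_{W^n|Y^n}(W^n|Y^n)}\longrightarrow H(W|Y)-H(W|X)=I(W\wedge X|Y)$$
in probability. Apply Lemma 3 of Appendix A to $(W^n,X^n,Y^n)$ with $N=\lceil2^{nR}\rceil$. The right side of (10) tends to $1$ by bounded convergence. So the encoder can choose $\boldsymbol w=g(X^n)\in\mathcal E^n$, with $X_i\in w_i$ for all $i$ almost surely, and convey it at rate $R$ with vanishing error probability.

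For each $w\in\mathcal E$, fix maps $\alpha_w,\beta_w$ satisfying (8). Then, almost surely,
$$f_n(X^n,Y^n)=\sum_{i=1}^n\alpha_{w_i}(X_i)+\sum_{i=1}^n\beta_{w_i}(Y_i).$$
The encoder appends the first sum to its message. This sum depends only on how often each pair $(w,x)$ occurs, so it takes at most $(n+1)^{|\mathcal E||\mathcal X|}$ values and adds nothing to the rate. The decoder computes the second sum and adds the two. Its answer is correct whenever it has recovered $\boldsymbol w$, so $R$ is achievable. ∎

## VI. Conclusion

Both converses start from the same conditioning argument. For smooth sources, it produces a short list, and binning finishes the proof. For sums over i.i.d. sources, it produces the decoder's term in a splitting $F=\alpha+\beta$, and such splittings also give the optimal code. The hypergraph entropy in [7] is thus the rate needed to agree, at each position, on how to divide $F$ between the two terminals.

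## Appendix A. Technical Lemma

The bound and the construction below are due to Li and Anantharam [8, Theorem 3 and its proof]. For finite alphabets they can be verified directly.

**Lemma 3.** *Let $U-X-Y$ be a Markov chain on finite sets, and let $N\ge1$ be an integer. There are maps $g:\mathcal X\to\mathcal U$, $\varphi:\mathcal X\to[1:N]$, and $\psi:[1:N]\times\mathcal Y\to\mathcal U$ such that $P_{U|X}(g(X)|X)>0$ almost surely and*
$$\Pr\big(\psi(\varphi(X),Y)=g(X)\big)\ge\mathbb E\left[\left(1+\frac{P_{U|X}(U|X)}{N\,P_{U|Y}(U|Y)}\right)^{-1}\right].\tag{10}$$

*Proof.* Let $T_{u,m}$, for $u\in\mathcal U$ and $m\in[1:N]$, be exponential variables of mean $1$, independent of each other and of $(X,Y)$. Define
$$(g(x),\varphi(x)):=\arg\max_{(u,m)}\frac{P_{U|X}(u|x)}{T_{u,m}},\qquad\psi(m,y):=\arg\max_u\frac{P_{U|Y}(u|y)}{T_{u,m}}.$$
The first maximum is positive, so $P_{U|X}(g(x)|x)>0$.

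Fix $(x,y)$ of positive probability, and write $p_u=P_{U|X}(u|x)$ and $r_u=P_{U|Y}(u|y)$. If $p_u>0$, then $r_u>0$ by the Markov property. For such $u$ and any $m$, let $E_{u,m}$ be the event that
$$T_{v,k}>\Big(\frac{p_v}{p_u}+\mathbf 1[k=m]\frac{r_v}{r_u}\Big)T_{u,m}\quad\text{for all }(v,k)\ne(u,m).$$
On this event, $(g(x),\varphi(x))=(u,m)$ and $\psi(m,y)=u$. So these events are disjoint, and each implies correct decoding.

The coefficients in parentheses sum to $\lambda=N/p_u+1/r_u-2$. Conditioning on $T_{u,m}$ gives
$$\Pr(E_{u,m})=\mathbb E\big[e^{-\lambda T_{u,m}}\big]=\frac1{1+\lambda}\ge\frac1{N/p_u+1/r_u}.$$
Summing over $m$ and $u$, decoding succeeds at $(x,y)$ with probability at least
$$\sum_{u:\,p_u>0}p_u\Big(1+\frac{p_u}{Nr_u}\Big)^{-1}.$$
Averaging over $(x,y)$ shows that (10) holds on average over $(T_{u,m})$, and hence for some realization. ∎

## Appendix B. Proof of Lemma 2

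For a function of the form $\alpha(x)+\beta(y)$, the alternating sum (7) telescopes to zero on every cycle. So (8) implies solvability.

Conversely, let $w$ be solvable. Choose a rooted spanning tree in each component of its bipartite graph. Give each root the value $0$. Moving away from the root, give each new vertex the value of $\alpha$ or $\beta$ that makes (8) true on the edge to its parent. Then $\Delta(x,y):=F(x,y)-\alpha(x)-\beta(y)$ vanishes on all tree edges.

Any other edge $(x,y)\in\mathcal S_w$ forms a cycle with tree edges. The alternating sum of $\Delta$ on that cycle equals $\pm\Delta(x,y)$. It is also zero, by (7) and the telescoping just noted. Hence (8) holds on every edge. ∎

## References

[1] R. Ahlswede and I. Csiszár, "To get a bit of information may be as hard as to get full information," *IEEE Trans. Inf. Theory*, vol. 27, 1981.

[2] T. M. Cover, "A proof of the data compression theorem of Slepian and Wolf for ergodic sources," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

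[3] A. El Gamal, "A simple proof of the Ahlswede–Csiszár one-bit theorem," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[4] T. S. Han and K. Kobayashi, "A dichotomy of functions $F(X,Y)$ of correlated sources $(X,Y)$ from the viewpoint of the achievable rate region," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[5] J. Körner and K. Marton, "New bounds for perfect hashing via information theory," *European J. Combin.*, vol. 9, 1988.

[6] S. Kuzuoka and S. Watanabe, "A dichotomy of functions in distributed coding: An information spectral approach," arXiv:1408.5971, 2014.

[7] S. Kuzuoka and S. Watanabe, "On distributed computing for functions with certain structures," arXiv:1602.08204, 2016.

[8] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," arXiv:1812.03616, 2018.

[9] A. Orlitsky and J. R. Roche, "Coding for computing," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

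[10] A. A. Sherstov, "Optimal XOR lemmas for information complexity," arXiv:2611.30432, 2026.

[11] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[12] S. Watanabe, "A classification of functions in multiterminal distributed computing," arXiv:1712.02985, 2017.

[13] S. Watanabe, "Tight exponential strong converses for lossy source coding with side-information and distributed function computation," arXiv:2504.16380, 2025.

[14] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

[15] T. Zaslavsky, "Biased graphs. I. Bias, balance, and gains," *J. Combin. Theory Ser. B*, vol. 47, 1989.
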